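# Memory and Time Trade-Offs for Least-Violating Reinforcement Learning with Temporal Logic Specifications

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a robot modeled as a Markov Decision Process (MDP) cannot satisfy a Linear Temporal Logic (LTL) task, rewards built from a Deterministic Rabin Automaton (DRA) have been proposed to make violations rare. In this paper, we determine how far this approach can be improved for communicating MDPs. We measure violation by the smallest long-run rate of insertions, deletions and substitutions that makes the trace satisfy the task. Let the DRA have $n$ states and accepting components of diameter at most $\Delta$, where $n$ is large and $2\le\Delta\le n$. For $1\le k\le n^{1/7}$, the best worst-case approximation ratio of policies with $n^k$ memory states is
$$\Theta\big(\Delta\log n/\log(k+1)\big).$$
A model-free algorithm attains this ratio in the limit when its discount factor is close enough to one. The same expression is the best factor within which a deterministic algorithm can estimate the optimal rate in time $N^k$ on inputs of length $N$, for regularly growing $k$ between a constant and a small power of $n$. This time lower bound is *unconditional* for $k\ge\log n$, and assumes the Exponential Time Hypothesis (ETH) for smaller $k$. Without any assumption, no deterministic polynomial-time algorithm achieves a factor $o(n\log n/\log\log n)$.

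**KEYWORDS:** Linear Temporal Logic, Reinforcement Learning, Minimum-Violation Planning, Hardness of Approximation

## 1 INTRODUCTION

Temporal logic tasks are often infeasible under uncertainty. A robot with noisy actuators that patrols forever will eventually enter a region it was told to avoid. The product of the MDP and the task automaton then has no Accepting Maximal End Component (AMEC), and every policy satisfies the task with probability zero. A useful policy must instead violate the task rarely.

Gao, Hajinezhad, Zhang, Kantaros and Zavlanos [12] proposed a model-free method for this situation, building on [13, 22]. Their policy stores one DRA state. When an observation would lead to deadlock, the learner is penalized and the DRA is rolled back to its previous state. They argue that the learned policy minimizes the frequency of visits to bad DRA states. That frequency, however, depends on the automaton and on the rollback rule, which always blames the latest observation.

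In this paper, we use a frequency that depends only on the trace and the task, namely the rate of edits needed to make the trace correct. By this measure, the optimal rollback policy can be worse than the best policy by an arbitrary factor, even for a four-state DRA. We replace rollback by a rule that follows $k$ candidate DRA states and pays for each change of candidates. On communicating MDPs it has ratio $O(\Delta\log_{k+1}n)$.

Our main results show that this curve is optimal in two senses. For $k\le n^{1/7}$, no policy with $n^k$ memory states has a better order of guarantee (Theorem 4.5). In particular, $\Theta(n\log n)$ is the best ratio for policies that store one DRA state, whatever rewards, networks and optimizers are used. For regularly growing $k$ between $\log n$ and a small power of $n$, no deterministic algorithm running in time $N^k$ estimates the optimum to a better order (Theorem 4.7). Under ETH this extends to smaller $k$. Both bounds use one family of safety automata, which check the contents of a register modulo many primes.

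The most relevant works on infeasible tasks are [5, 13, 25]. In [25], violation is measured by deletions from a finite trace of a deterministic system. For MDPs, [13] controls the risk of entering bad states, and [5] charges for automaton transitions chosen online in a relaxed product. Edit distance on infinite words is studied in [10], and worst-case streaming and offline repair in [3, 6]. Nondeterministic weighted automata over Markov chains are approximated in [20], in time exponential in the automaton. We know of no published bounds on the approximation ratio as a function of memory or time.

Our proofs use several known ideas. The upper bound adapts the phase argument for metrical task systems [4], and a similar logarithmic trade-off occurs for task systems with advice [9]. The lower bounds use modular fingerprints [17], verification of computations by several automata [18], and the interactive proofs of Fortnow and Lund [11]. Earlier work proves unconditional $n^{\Omega(k)}$ bounds for solving games exactly [1] and PSPACE-hardness of approximation for stochastic problems [7]. Our contribution is a construction that turns these tools into lower bounds matching the algorithm.

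Section 2 defines the problem, and Section 3 presents the algorithm. Section 4 proves the upper and lower bounds. Section 5 gives two examples concerning rollback and deletion.

## 2 PRELIMINARIES AND PROBLEM DEFINITION

In this section, we define the task model, the robot model and the violation frequency. We write $[m]=\{1,\dots,m\}$, and $\log$ has base two unless indicated.

### 2.1 LTL Specifications

An LTL formula $\phi$ defines a set of infinite words over $\Sigma=2^{\mathcal{AP}}$, and this set is accepted by a DRA [2].

**Definition 2.1 (DRA).** *A DRA is a tuple $(Q,q^0,\Sigma,\delta,\mathcal F)$, where $\delta:Q\times\Sigma\to Q$ and $\mathcal F$ consists of pairs $(\mathcal G_i,\mathcal B_i)$ of subsets of $Q$. A run is accepting if, for some $i$, it visits $\mathcal G_i$ infinitely often and $\mathcal B_i$ finitely often. A deadlock is a state from which no word is accepted. We set $n=|Q|$.*

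**Definition 2.2 (Accepting Component).** *A set $C\subseteq Q$ reachable from $q^0$ is an accepting component if, for some $i$, it is a strongly connected component of the transition graph on $Q\setminus\mathcal B_i$, contains an edge, and meets $\mathcal G_i$. Its diameter is the largest directed distance within $C$. A finite word is readable in a set of states if it labels a path inside that set.*

Accepting components depend on the DRA alone. Throughout, $\Delta\in\{2,\dots,n\}$ bounds their diameters. The choice $\Delta=n$ is always valid.

### 2.2 MDP Robot Model

**Definition 2.3 (Labeled MDP).** *A labeled MDP $\mathcal M=(\mathcal S,s^0,\mathcal A,P,L)$ has finite state and action sets, transition probabilities $P$, and labels $L:\mathcal S\to\Sigma$. The trace of a path is the word $w$ with $w_t=L(s^t)$ for $t\ge1$. The MDP is communicating if, for some finite $\tau$, any state can be reached from any other in at most $\tau$ expected steps under a suitable policy.*

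Policies may be randomized and may depend on the whole history.

**Definition 2.4 (Memory).** *A policy has memory $M$ if it keeps an internal state $\mu^t\in[M]$, draws $a^t$ from a law depending only on $(t,s^t,\mu^t)$, and draws $\mu^{t+1}$ from a law depending only on $(t,s^t,\mu^t,a^t,s^{t+1})$.*

The policies of [12] have memory $n$.

### 2.3 Violation Frequency

Let $\mathrm{ed}$ denote edit distance with unit-cost insertions, deletions and substitutions.

**Definition 2.5 (Violation Frequency).** *A repair of $w$ is a sequence of finite words $u_1,u_2,\dots$ whose concatenation is an infinite word satisfying $\phi$. Define*
$$\nu(w)=\inf_{\text{repairs}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{ed}(w_t,u_t).$$
*For a policy $\pi$, let $\nu(\pi)=\mathbb E^\pi\nu(w)$, and let $\nu^*=\inf_\pi\nu(\pi)$.*

For an accepting component $C$, let $d_C(u)\le|u|$ be the least number of edits that make $u$ readable in $C$. Factors of readable words are readable, and two readable words can be joined by at most $\Delta$ letters. Hence
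$$d_C(u)+d_C(v)\le d_C(uv)\le d_C(u)+d_C(v)+\Delta.\tag{1}$$
We set $\nu_C(w)=\limsup_T d_C(w_1\cdots w_T)/T$.

### 2.4 Problem Definition

An algorithm *estimates $\nu^*$ within a factor $\rho$* if it returns a rational number in $[\nu^*,\rho\nu^*]$. Its input, of length $N$, lists the MDP and the DRA explicitly, with rational probabilities in binary. Running times refer to multitape Turing machines.

**Problem 1.** *Given $n$, $\Delta$ and an integer $k\ge1$, find the smallest $\rho$ such that every instance with a communicating MDP has a policy of memory $n^k$ with $\nu(\pi)\le\rho\nu^*$. Find also the smallest factor within which $\nu^*$ can be estimated in time $O(N^k)$.*

## 3 PROPOSED ALGORITHM

In this section, we first replace the rollback rule by a restart rule. We then give a model-free algorithm for the resulting problem.

### 3.1 Model-Free RL Problem

Fix an accepting component $C$, and write $\delta_C(Y,\sigma)=\{\delta(q,\sigma):q\in Y\}\cap C$. The *restart MDP* has states $(s,X)$, where $X\subseteq C$ and $|X|\le k$. It starts at $(s^0,\emptyset)$.

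An action is a pair $(a,Y)$ with $a\in\mathcal A$, $Y\subseteq C$ and $1\le|Y|\le k$. It leads to $(s',\delta_C(Y,L(s')))$ with probability $P(s,a,s')$. If $Y\ne X$, the step is a *restart* and costs one. Otherwise it costs zero. Candidates that leave $C$ are thus dropped for free, and a restart is forced when none remain.

### 3.2 Restart Q-Learning

Algorithm 1 learns the discounted state-action costs $W_C$. The candidate dynamics are known, so one observation updates all candidate sets, as is done for automaton states in [23].

**Algorithm 1** Restart Q-Learning

**Input:** DRA, $k$, discount factor $\gamma\in(0,1)$, number of steps.

1. Set $W_C\equiv0$ for every accepting component $C$.
2. At each step, take a uniformly random action $a$ at the current state $s$ and observe $s'$. Let $1/\alpha$ be the number of times $(s,a)$ has been tried. For all $C,X,Y$, replace $W_C(s,X,a,Y)$ by
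$$(1-\alpha)W_C(s,X,a,Y)+\alpha\Big(\mathbf 1_{Y\ne X}+\gamma\min_{a',Y'}W_C\big(s',\delta_C(Y,L(s')),a',Y'\big)\Big).$$
3. Choose $C$ minimizing $\max_{s,X}\min_{a,Y}W_C(s,X,a,Y)$.
4. Return a deterministic greedy policy for $W_C$.

## 4 APPROXIMATION ANALYSIS

In this section, we analyze Algorithm 1 and prove the lower bounds. All instances satisfy the following.

**Assumptions A.**

A1. The MDP is communicating.

A2. The DRA accepts some word and has a deadlock state, which can always be added.

### 4.1 Upper Bound

The first lemma reduces the problem to one component. Its proof is in Appendix A.

**Lemma 4.1.** *Under Assumptions A, $\nu(w)=\min_C\nu_C(w)$ for every $w$, and $\nu^*=\min_C\inf_\pi\mathbb E^\pi\nu_C(w)$.*

Let $Z_T$ count the restarts in the first $T$ steps, and set $h=3+\log_{k+1}n$.

**Lemma 4.2.** *Fix an accepting component $C$.*

1. *Every stationary policy $\pi$ of the restart MDP satisfies $\nu(\pi)\le(\Delta+1)\lim_T\mathbb EZ_T/T$.*
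2. *For every policy $\pi$ of $\mathcal M$, some policy of the restart MDP satisfies $\limsup_T\mathbb EZ_T/T\le h\,\mathbb E^\pi\nu_C(w)$.*

*Proof.* The restarts cut $w_1\cdots w_T$ into $Z_T$ segments. Each is readable after its last letter is deleted. By (1), $d_C(w_1\cdots w_T)\le(\Delta+1)Z_T$. In a finite Markov chain $Z_T/T$ converges almost surely, so bounded convergence gives part 1.

For part 2, choose the actions of $\mathcal M$ according to $\pi$. Cut the trace into phases, ending a phase as soon as its word is unreadable in $C$. By (1), the first $T$ letters meet at most $d_C(w_1\cdots w_T)+1$ phases.

Call $q\in C$ *alive* if the current phase so far labels a path in $C$ starting at $q$. Restart only when $X=\emptyset$. At a restart, draw $k$ alive states independently and uniformly, and let $Y$ consist of the current endpoints of their paths. Then $X=\emptyset$ at the end of every phase.

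The draws do not affect the trace, so we may condition on the trace. Within a phase, order $C$ by decreasing survival time. Suppose $j$ states are alive at a restart. Let $j'$ be the number alive at the next restart of that phase, with $j'=0$ if there is none. If $j'\ge l$, none of the first $l$ states was drawn. Therefore
$$\mathbb Ej'\le\sum_{l=1}^{j}(1-l/j)^k\le\frac{j}{k+1}.$$
A phase thus has more than $l$ restarts with probability at most $\min\{1,n(k+1)^{-l}\}$. The sum over $l\ge0$ is at most $h$. It follows that $\mathbb EZ_T\le h(\mathbb Ed_C(w_1\cdots w_T)+1)$, and the reverse Fatou lemma completes the proof. □

**Theorem 4.3.** *Suppose Assumptions A hold.*

1. *Almost surely, after sufficiently many steps, the policy returned by Algorithm 1 has memory $n^k$ and satisfies*
$$\nu(\pi)\le(\Delta+1)\big(h\nu^*+(1-\gamma)(\tau+1)\big).\tag{2}$$
*If $\gamma$ exceeds a threshold below one that depends on the instance, the bound improves to $(\Delta+1)h\nu^*$.*
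2. *The value $\nu^*$ can be estimated within a factor $(\Delta+1)h$ in deterministic time $N^{O(k)}$.*

*For $k<n$, we have $(\Delta+1)h\le6\Delta\log_{k+1}n$.*

*Proof.* By A2, $|C|\le n-1$, so there are at most $n^k$ sets $X$. By A1, every pair $(s,a)$ is tried infinitely often. Discounted Q-learning on a finite MDP converges almost surely when the step sizes of each entry have infinite sum and finite sum of squares [24]. Hence the greedy policies are eventually optimal for the discounted costs. The selected $C$ eventually minimizes $\max V_C$, where $V_C$ is the optimal discounted cost function.

From $(s,X)$, the robot can reach $s'$ at expected cost at most $\tau$. It can then act as if its state were $(s',X')$, paying for at most one extra restart. Thus $\max V_C-\min V_C\le\tau+1$.

Let $x_t$ be the state of the restart MDP. By the Bellman equation, the expected cost of step $t$ is at least $\mathbb E[V_C(x_t)-\gamma V_C(x_{t+1})]$, with equality for an optimal policy. Summing over $t$ shows that every policy has average cost at least $(1-\gamma)\min V_C$. It also shows that a discount-optimal policy has average cost at most $(1-\gamma)\max V_C$.

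By Lemmas 4.1 and 4.2(2), some $C$ has $(1-\gamma)\min V_C\le h\nu^*$. The returned policy therefore has average cost at most $h\nu^*+(1-\gamma)(\tau+1)$, and Lemma 4.2(1) gives (2). There are finitely many deterministic stationary restart policies. For $\gamma$ close to one, (2) excludes all those with $\nu(\pi)>(\Delta+1)h\nu^*$.

For part 2, the optimal average cost of a finite MDP is attained by a stationary policy and is computable by a linear program of polynomial size [21, Chapter 9]. Compute it for each restart MDP, and return the smallest value multiplied by $\Delta+1$. Lemmas 4.1 and 4.2 give the guarantee. □

### 4.2 A Family of Hard Instances

The automata below have many tracks. Each track checks, modulo its own prime, that the value read from a register is the value last written. Random audits gradually determine the only track on which the trace can be repaired cheaply. A robot that never misreports the register satisfies all tracks, while a single misreport violates almost all of them.

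Let $n$ exceed a sufficiently large absolute constant. Let the register length $b$ satisfy $\log n\le b\le n^{1/6}$, and set
$$D=\lfloor\Delta/2\rfloor,\qquad m=\lceil40b/\log n\rceil,\qquad R=\lfloor\tfrac16\log_mn\rfloor.$$
Then $m\le n^{1/6}$, so $R\ge1$ and
$$G:=RD/2\ \ge\ \tfrac1{72}\Delta\log_mn.\tag{3}$$
Since $m^R\le n^{1/6}$, the prime number theorem provides distinct primes $p_i\in[n^{1/5},2n^{1/5}]$ indexed by $i=(i_1,\dots,i_R)\in[m]^R$.

**The automaton.** *Track $i$* consists of the states $(i,l,\xi,\zeta)$ with $0\le l<b$ and $\xi,\zeta\in\mathbb Z_{p_i}$, where $\zeta=0$ if $l=0$. Its *base* is $(i,0,0,0)$. There are further states $e_1,\dots,e_D$, and the initial state is $e_D$. The transitions are as follows.

- At $(i,l,\xi,\zeta)$, a letter $x_{l,\alpha,\beta}$ with $\alpha,\beta\in\{0,1\}$ sets $\xi'=\xi-\alpha2^l$ and $\zeta'=\zeta+\beta2^l$. It leads to $(i,l+1,\xi',\zeta')$ if $l<b-1$. It leads to $(i,0,\zeta',0)$ if $l=b-1$ and $\xi'=0$.
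- The letter $f$ sends every state of a track to its base. The letter $y_{r,c}$, for $r\in[R]$ and $c\in[m]$, does the same on the tracks with $i_r=c$.
- The letter $z$ sends every track state to $e_1$, and sends $e_j$ to $e_{j+1}$ for $j<D$.
- For each track state $q$, the letter $o_q$ sends $e_D$ to $q$.

All other transitions lead to deadlock. In particular, there is a letter $\flat$ that always does so.

Let $C$ consist of the track states and the $e_j$, and use the single Rabin pair $(C,\emptyset)$. Then $C$ is the only accepting component, and its diameter is at most $D+1\le\Delta$. Also $|C|\le4n^{11/15}+n/2<n$, so we can add absorbing deadlocks to obtain exactly $n$ states. The letters can be encoded by $O(\log n)$ atomic propositions.

Identify $v\in\{0,1\}^b$ with the integer $\sum_lv_l2^l$. The *block* that reads $v$ and writes $v'$ is
$$\langle v,v'\rangle=x_{0,v_0,v'_0}\cdots x_{b-1,v_{b-1},v'_{b-1}}.$$
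On track $i$, this block can be read only from $(i,0,v,0)$, and it leads to $(i,0,v',0)$, with both values reduced modulo $p_i$.

The accepted language is defined by an LTL formula. By [8], it suffices that the automaton on $C$ is counter-free: if $u^j$ labels a loop at $q$ for some $j\ge1$, then so does $u$. Let $u$ be nonempty and put $q'=\delta(q,u)$. The word $u^{2bj}$ labels loops at both $q$ and $q'$. If it contains an $o$-letter, its endpoint does not depend on its start, so $q=q'$. Otherwise both loops lie in one track. The word then contains $f$, a $y$-letter or a whole block, each of which determines the state in that track. Again $q=q'$.

**The MDP.** A *test* is a finite MDP fragment that emits a word
$$\langle0,v'_1\rangle\langle v_2,v'_2\rangle\cdots\langle v_J,v'_J\rangle f,$$
where subscripts now number the blocks. The number $J$ has finite mean, and is either fixed or determined by coins that the actions do not influence. A run of the test is *passed* if $v_{j+1}=v'_j$ for all $j<J$.

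Given a test, the MDP repeats epochs of the form
$$\flat\,U_1\cdots U_R\,z^D.$$
The round $U_r$ consists of $2D$ runs of the test followed by $y_{r,c_r}^D$. The audit $c_r\in[m]$ is drawn uniformly after those runs. The MDP state holds the loop counters and either the current test state or the current audit. It starts in the last state of an epoch.

We keep only reachable states, so the MDP is communicating. Every trace contains $\flat$, so there is no AMEC. Under every policy the epoch lengths are independent and identically distributed, with the same mean $\ell$.

**Lemma 4.4.** *For the instance built from any test, the following hold.*

1. *If some policy passes every run almost surely, then $\nu^*=1/\ell$.*
2. *If $\pi$ passes each run with probability at most $1/8$, then $\nu(\pi)\ge G/\ell$.*

*Proof.* Every $\flat$ must be edited, so $\nu^*\ge1/\ell$. Suppose all runs are passed. In each epoch, replace $\flat$ by $o_q$, where $q$ is the base of track $(c_1,\dots,c_R)$. The epoch then labels a loop at $e_D$. This proves part 1.

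For part 2, consider a run in round $r$. If it is not passed, some difference $v_{j+1}-v'_j$ is nonzero and has absolute value below $2^b$. At most $5b/\log n\le m/8$ of the primes $p_i$ divide this difference. The run is therefore readable in at most $m/8$ tracks.

Call the run *caught* if it is readable in no track with $i_r=c_r$. The audit is independent of the run, so the run escapes being caught with probability at most $1/8+1/8$. By Markov's inequality, with probability at least $1/2$, at least $D$ of the $2D$ runs are caught. We claim that in this event
$$d_C(U_r)\ge D.\tag{4}$$

Suppose that fewer than $D$ edits turn $U_r$ into the label of a path in $C$. The edited word has fewer than $D$ letters $z$, so the path cannot enter a track after leaving one. All its $x$-, $f$- and $y$-letters are thus read in a single track $i$. At least one copy of $y_{r,c_r}$ survives, so $i_r=c_r$. At least one caught run is untouched by the edits, and it is then readable in track $i$. This contradiction proves (4).

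Let $K_j$ count the rounds satisfying (4) in the first $j$ epochs. Then $K_j\le jR$ and $\mathbb EK_j\ge jR/2$. By (1) and the law of large numbers for epoch lengths, $\nu_C(w)\ge(D/\ell)\limsup_jK_j/j$ almost surely. Lemma 4.1 and the reverse Fatou lemma give $\nu(\pi)\ge RD/(2\ell)$. □

### 4.3 Memory Lower Bound

**Theorem 4.5.** *Let $n$ be sufficiently large, $2\le\Delta\le n$ and $1\le k\le n^{1/7}$. There are an LTL safety task with an $n$-state DRA whose accepting component has diameter at most $\Delta$, and a communicating two-action MDP of size polynomial in $n$, such that $\nu^*>0$ and every policy with memory $n^k$ satisfies*
$$\nu(\pi)\ge\frac{\Delta\log_{k+1}n}{504}\,\nu^*.$$

*Proof.* Take $b=\lceil k\log n\rceil+4$, which is at most $n^{1/6}$ for large $n$. The test emits $\langle0,v'\rangle\langle v,0\rangle f$. The bits of $v'$ are fair coins, and the bits of $v$ are the robot's actions. The test state holds only the position and the current letter. A policy that remembers $v'$ always passes, so $\nu^*=1/\ell$.

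Now fix a policy with memory $n^k$ and a run of the test. The first block ends at a deterministic time. Let $\omega$ be the pair of MDP state and memory state at that time. It takes at most $2n^k$ values, and $v$ is conditionally independent of $v'$ given $\omega$. Hence
$$\Pr(v=v')=\sum_{\omega,u}\Pr(v'=u,\omega)\Pr(v=u\mid\omega)\le2n^k2^{-b}\le\tfrac18.$$
Finally, $m\le40(k+1)\le(k+1)^7$. Lemma 4.4 and (3) give the result. □

### 4.4 Time Lower Bound

We next use the register as the tape of a machine. A *stochastic machine* is a one-tape Turing machine with nondeterministic states and fair coin-tossing states. Its *value* on an input is its largest acceptance probability, where each nondeterministic choice may depend on all earlier coins. The following lemma is a form of a theorem of Fortnow and Lund [11]. Appendix B gives a proof.

**Lemma 4.6.** *Let $\mathcal K$ be a language decidable in time $2^{O(\lambda)}$ on inputs of length $\lambda$. There is a stochastic machine that uses polynomial space, halts on every branch, and has value $1$ on inputs in $\mathcal K$ and at most $1/16$ on other inputs.*

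Recall that ETH [16] asserts that, for some $\varepsilon>0$, 3-SAT on $\lambda$ variables cannot be decided in deterministic time $O(2^{\varepsilon\lambda})$.

**Theorem 4.7.** *There is a constant $\varepsilon_0>0$ with the following property. Let $k=k(n)$ and $\Delta=\Delta(n)$ be positive integer functions, computable in time $O(n)$, such that for large $n$*
$$2\le\Delta(n)\le n,\qquad k(n)\le n^{\varepsilon_0},\qquad k(n)\le k(n+1)\le2k(n).$$
*Consider deterministic algorithms running in time $O(N^{k(n)})$ on instances that satisfy Assumptions A and have component diameters at most $\Delta(n)$.*

1. *No such algorithm estimates $\nu^*$, for all large $n$, within a factor*
$$\varepsilon_0\,\frac{\Delta\log n}{\log(k\log n)}.$$
2. *Under ETH, no such algorithm estimates $\nu^*$, for all large $n$, within a factor $\varepsilon_1\Delta\log_{k+1}n$. Here $\varepsilon_1>0$ depends only on the constant in ETH.*

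*Proof.* We first describe the part common to both reductions. Fix a constant $\beta\in(0,1]$. Given a decision instance with size parameter $\lambda$, take the largest $n$ with $k(n)\log n\le\beta\lambda$. For large $\lambda$, the growth condition gives
$$\beta\lambda/4\le k\log n\le\beta\lambda.\tag{5}$$
We will build a test with $\lambda\le b\le\lambda^{O(1)}$. By (5), $\log n\le b\le n^{1/6}$ if $\varepsilon_0$ is small enough. On yes-instances, some policy will always pass. On no-instances, every policy will pass each run with probability at most $1/8$.

By Lemma 4.4, $\nu^*=1/\ell$ in the first case and $\nu^*\ge G/\ell$ in the second. The number $\ell$ is an explicit rational. An estimate within a factor smaller than $G$ therefore decides the instance. Both tests have $O(b^4)$ states and probabilities of $O(b)$ bits. The whole decision procedure thus takes time
$$O(n^{ak})\le O(2^{a\beta\lambda}),\tag{6}$$
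where $a\ge1$ is a constant independent of $\beta$.

A test can let the robot choose any block from a nonempty set recognized by a small deterministic automaton. It stores the state of that automaton and permits only letters that can be extended to a block in the set.

*Part 1.* By the time hierarchy theorem [15], some language $\mathcal K$ is decidable in time $2^{O(\lambda)}$ but not in time $O(2^\lambda)$. Take its machine from Lemma 4.6, and encode configurations cell by cell in $b=\lambda^{O(1)}$ bits. No branch repeats a configuration before halting, since otherwise there would be an infinite branch. Every branch therefore halts in fewer than $2^b$ steps.

The first block of the test writes the initial configuration. After each block, with probability $2^{-b-4}$, the test emits $f$ and ends. Otherwise it tosses a fair coin and lets the robot choose a block $\langle v,v'\rangle$ subject to two conditions:

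- $v$ is a configuration that is not rejecting;
- $v'$ is a successor of $v$, where the coin selects the successor at a coin-tossing state and an accepting configuration is its own successor.

These conditions can be checked from left to right with $O(b)$ states.

On a yes-instance, the robot always reads what was last written and follows a strategy of value one. It passes every run.

On a no-instance, consider any policy. Until its first incorrect read, its blocks follow a computation of the machine with fresh coins. This computation accepts with probability at most $1/16$. A passed run with at least $2^b$ blocks after the first must read a halting configuration, which must be accepting. The probability of fewer blocks is at most $2^b2^{-b-4}=1/16$. Each run is therefore passed with probability at most $1/8$.

Take $\beta=1/a$, so that (6) contradicts the choice of $\mathcal K$. By (5), $\log m=O(\log(k\log n))$. By (3), the factor in part 1 is smaller than $G$ when $\varepsilon_0$ is small enough.

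*Part 2.* Given a 3-CNF formula with $\lambda$ variables and no repeated clauses, take $b=\lambda$. The first block writes an assignment chosen by the robot. Then, for each clause, the robot chooses a block $\langle v,v\rangle$ such that $v$ satisfies that clause. A run can be passed exactly when the formula is satisfiable.

Take $\beta=\min\{1,\varepsilon/a\}$, so that (6) contradicts ETH. By (5), $m\le160k/\beta+1$, and hence $\log m=O(\log(k+1))$. The claim follows from (3). □

For $k\ge\log n$, we have $\log(k\log n)\le2\log(k+1)$. Moreover, dividing a large $k$ by a constant changes $\log(k+1)$ only by a constant factor. Theorems 4.3 and 4.7 therefore match unconditionally in this range, and under ETH once $k$ exceeds a constant. For example, with $\Delta=n$, the best factor achievable in time $N^{\lceil\log n\rceil}$ is $\Theta(n\log n/\log\log n)$.

The repair in Lemma 4.4(1) uses only substitutions. Both lower bounds thus remain true if substitutions are the only permitted edits.

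## 5 CASE STUDIES

In this section, we examine the rollback rule and the deletion operation on which it rests. Both examples use
$$\phi_0=\Box\big(A\Rightarrow(\neg B\wedge\neg\bigcirc B)\big)\wedge\Box(B\Rightarrow\neg\bigcirc A).$$
In words, the robot must pass through an unlabeled state $O$ when it moves between the disjoint regions $A$ and $B$. The DRA has a deadlock and three states that record the last letter. These three form $\mathcal G$, and $\mathcal B=\emptyset$. Thus $n=4$ and $\Delta=2$.

### 5.1 Case Study I: Rollback

In [12, Eq. (9) and Algorithm 2], entering $\mathcal G$ earns $r_{\mathcal G}$. An attempted move to deadlock is assigned $r_d<r_{\mathcal G}$ and leaves the DRA state unchanged.

**Proposition 5.1.** *For $0<\eta\le1/9$, there is a communicating three-state MDP with $\nu^*\le\eta$ in which every stationary policy maximizing the discounted rollback reward has $\nu(\pi)\ge1/5$. This holds for all $r_d<r_{\mathcal G}$ and $\gamma\in(0,1)$.*

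*Proof.* The states are $O,A,B$. The robot starts at $O$, which always leads to $A$. From $A$ or $B$, it returns to $O$ with probability $\eta$. Otherwise, action 1 leads to $A$ or $B$ with equal probability, and action 2 leads to $B$. Under action 2, it suffices to delete the single $A$ after each $O$. Hence $\nu^*\le\eta$.

Under rollback, the DRA records $A$ whenever the robot is at $A$ or $B$. These two product states have the same optimal value. Entering $B$ earns $r_d$, while entering $A$ earns $r_{\mathcal G}$. Action 1 is therefore uniquely optimal.

Under action 1, the factors $AB$ and $BA$ have total frequency $(1-\eta)/(2(1+\eta))\ge2/5$. At least half of their occurrences can be chosen disjoint, and each of these needs an edit. □

For comparison, Theorem 4.3 with $k=1$ and $\gamma$ close to one gives $\nu(\pi)\le15\eta$.

### 5.2 Case Study II: Deletions Only

Rollback deletes observations, and [25] also measures violation by deletions. Let $\nu_{\rm del}$ be defined like $\nu$, with deletions as the only edits. For this measure, no analogue of Theorem 4.3(1) holds.

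**Proposition 5.2.** *For the task $\phi_0$ and every $M$ and $\rho$, there is a communicating MDP in which $\nu^*_{\rm del}>0$ and every policy with memory $M$ has $\nu_{\rm del}(\pi)\ge\rho\,\nu^*_{\rm del}$.*

*Proof.* Take an integer $K\ge\max\{2,\rho(M+1)^2\}$, and set $H=K^{4M+2}$. In each epoch, draw $i,j\in\{0,\dots,M\}$ independently, with probabilities $\alpha K^{-2i}$ and $\alpha K^{-2j}$ for a normalizing constant $\alpha$. Put $n_A=K^{4i}$ and $n_B=K^{4j+2}$. The MDP emits
$$O^{H-n_A}A^{n_A}B^{n_B}\sigma^{2H-n_B},$$
where the robot chooses $\sigma\in\{A,B\}$ after $B^{n_B}$. The MDP state at position $H$ is the same for all $i$, and $j$ is drawn afterwards.

An epoch must lose all its letters $A$ or all its letters $B$. Its cost is therefore $n_B$ if $\sigma=A$, and $n_A$ if $\sigma=B$. An unrestricted policy pays
$$\mathbb E\min(n_A,n_B)\le\mathbb E\sqrt{n_A}\;\mathbb E\sqrt{n_B}=\alpha^2(M+1)^2K.$$

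With memory $M$, the choice of $\sigma$ depends on $i$ only through the memory state $\mu$ at position $H$. The expected cost is linear in each of the kernels $i\mapsto\mu$ and $(\mu,j)\mapsto\sigma$. For a lower bound we may thus take both to be deterministic.

Some $i<i'$ then share a memory state. Consider their common decision when $j=i$. Choosing $A$ contributes $\alpha^2K^2$ to the expected cost through the pair $(i,j)$. Choosing $B$ contributes $\alpha^2K^{2(i'-i)}\ge\alpha^2K^2$ through $(i',j)$. All epochs have length $3H$, so the reverse Fatou lemma gives a ratio of at least $K/(M+1)^2\ge\rho$. □

## 6 CONCLUSION

In this paper, we studied how well violations of an infeasible LTL task can be minimized in a communicating MDP. Following $k$ candidate DRA states gives ratio $O(\Delta\log_{k+1}n)$ for the edit frequency. For $k$ up to a small power of $n$, this order is optimal for the memory used. It is also optimal for deterministic estimation in the time used, unconditionally when $k\ge\log n$ and under ETH otherwise. We have not determined the trade-off for larger $k$. For polynomial time, a factor $\log\log n$ separates our upper bound from our unconditional lower bound.

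## A PROOF OF LEMMA 4.1

*Proof.* The run on any repair eventually stays in an accepting component $C$. The cost of the repair up to time $T$ is then at least $d_C(w_1\cdots w_T)-O(1)$. Thus $\nu(w)\ge\min_C\nu_C(w)$.

Conversely, fix $C$ and its Rabin pair $(\mathcal G_i,\mathcal B_i)$. Cut $w$ into pieces of lengths $1,2,3,\dots$, and edit each optimally into a word readable in $C$. Join consecutive pieces by nonempty paths in $C$ of length at most $3n$ that visit $\mathcal G_i$. Prepend a path from $q^0$. The resulting word is accepted. The first $T$ letters meet $O(\sqrt T)$ pieces, each of length $O(\sqrt T)$. By (1), the cost up to time $T$ is at most $d_C(w_1\cdots w_T)+O(n\sqrt T)$. Hence $\nu(w)\le\nu_C(w)$.

By (1), removing a finite prefix does not change $\nu_C$. Since the MDP is communicating, $v_C=\inf_\pi\mathbb E^\pi\nu_C$ is the same from every initial state. Under any policy, the conditional expectation of $\nu_C$ given the first $t$ steps is therefore at least $v_C$. These conditional expectations converge almost surely to $\nu_C$ by Lévy's upward theorem. Thus $\nu_C\ge v_C$ almost surely for each $C$, which gives $\nu^*\ge\min_Cv_C$. The reverse inequality follows from $\nu\le\nu_C$. □

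## B PROOF OF LEMMA 4.6

*Proof.* We apply the sum-check protocol [19] one time step after another, as in [11, 14].

Take a deterministic one-tape machine for $\mathcal K$ that leaves its answer in cell $0$ and keeps its configuration after halting. Choose a sufficiently large $u=O(\lambda)$ so that it halts within $2^u$ steps and fits on a cyclic tape of $2^u$ cells. The content of a cell includes the control state if the head is there.

Identify cell contents with elements of the field $\mathbb F$ of size $2^{2u}$. The next content of a cell is a polynomial $\Gamma$, of constant degree, in three adjacent contents. Let $F_j:\mathbb F^u\to\mathbb F$ be the multilinear extension of the tape at time $j$. Let $E(x,y_1,y_2,y_3)$ be the multilinear extension of the indicator that $(y_1,y_2,y_3)$ are the addresses $(x-1,x,x+1)$. Then
$$F_{j+1}(x)=\sum_{y_1,y_2,y_3\in\{0,1\}^u}E(x,y_1,y_2,y_3)\,\Gamma\big(F_j(y_1),F_j(y_2),F_j(y_3)\big),$$
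because both sides are multilinear in $x$ and agree on Boolean points. Direct summation evaluates $E$ and $F_0$ in polynomial space.

The stochastic machine begins with the claim that $F_{2^u}(0)$ is the accepting content. It reduces a claim about one value of $F_{j+1}$ to a claim about one value of $F_j$ in two stages, rejecting if any check fails.

1. For each of the $3u$ summation variables in turn, it guesses the partial sum as a polynomial of constant degree in that variable. It checks that the values at $0$ and $1$ add up to the current claim. It then fixes the variable to a random field element and takes the guessed value there as the new claim. This leaves a claim about the summand at some $(y_1,y_2,y_3)$.
2. Let $\kappa:\mathbb F\to\mathbb F^u$ be the curve of degree at most two that passes through $y_1,y_2,y_3$ at three fixed arguments. The machine guesses a polynomial $g$ of degree at most $2u$ for $F_j\circ\kappa$. It checks the claim using the values of $g$ at those arguments. It then draws $\xi\in\mathbb F$ and continues with the claim $F_j(\kappa(\xi))=g(\xi)$.

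The final claim about $F_0$ is checked directly. All loops are bounded, and space is reused between time steps.

If the initial claim is true, correct guesses lead to acceptance with certainty. A false claim can become true only when an incorrectly guessed polynomial agrees with the correct one at a fresh random point. This has probability $O(u)/|\mathbb F|$ per time step. The total is $O(u2^{-u})\le1/16$. □
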